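# How Much Can HWE Add to an Association Test That Does Not Assume It? Sharp Bounds for Many Independent Strata or SNPs

Claude

*Autonomous unpublished manuscript*

**Running title:** The value of HWE in valid association tests

## Summary

Boehringer and Holzmann (2026) use Hardy–Weinberg equilibrium (HWE) in controls to improve Pearson's association test while seeking protection against departures from HWE. We determine how much can be gained if the level must hold under every departure shared by cases and controls. We consider independent strata or single nucleotide polymorphisms (SNPs) with common alleles, and small effects with controls in HWE.

In the Gaussian limit experiment we find the minimax detection threshold for every number of strata and every level, up to an additive constant on the normal-score scale. Two further results hold for the genotype counts themselves and are attained by exactly valid procedures. For many equal strata, whose size may grow arbitrarily slowly, we find the limiting maximin power against dense effects. In a balanced design, the conditional test asymptotically needs about 1.15 to 2.29 times the optimal sample size. For a genome scan with one associated SNP, we find the first-order threshold for each pattern of departures among the other SNPs.

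Let $c$ be the fraction of controls, and consider effects that leave the allele frequency unchanged. The best asymptotic efficiency relative to procedures that assume HWE is $c$ for one SNP at a small level, $\sqrt{c(2-c)}$ for many strata, and $1$ for a scan of $K$ SNPs of which at most $K^c$ violate HWE.

## 1 Introduction

In a case-control study, HWE predicts the genotype distribution of the controls from their allele frequency. Tests that use this prediction gain power, but may report false associations when it fails.

Several strategies exist. First, the expected HWE (EHWE) test of Chen and Chatterjee (2007) takes HWE for granted. Second, Pearson's test and the procedures of Song and Elston (2006) and Zhang et al. (2023) use the difference in disequilibrium between the groups. Third, there are compromises. Luo et al. (2009) shrink towards HWE. Boehringer and Holzmann (2026) condition Pearson's statistic on the HWE statistic of the controls, extend this *conditional test* to covariate strata, and apply it to genome scans. These papers compare particular procedures, which leaves open how much better any procedure could be.

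We answer this question for independent strata or SNPs with common alleles and small effects. We require the level to hold whenever cases and controls have the same genotype distribution, and we measure power at alternatives with controls in HWE. For one SNP at a small level, no first-order gain over Pearson's test is possible. With many strata or SNPs there is such a gain. An association that disturbs HWE in the cases also disturbs it in the pooled sample. The pooled sample therefore indicates where to look, and a permutation test may use it freely.

Several ingredients are known. Conditioning on a statistic that is sufficient for the nuisance parameter is classical; Moreira (2003) is a close analogue. Screening on pooled data is used for gene–environment interaction (Murcray et al., 2009; Dai et al., 2012). Ionita-Laza et al. (2007) turn independent screening statistics into Bonferroni weights, and our scan is of this type. Spherical priors, random signs and truncated second moments are standard in signal detection (Ingster and Suslina, 2003).

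The closest theory concerns other models. Kopp-Schneider et al. (2020) observe that external information cannot increase power under strict level control when a uniformly most powerful test exists. Aliakbarpour et al. (2024) and Kania et al. (2026) study tests that stay valid under unreliable predictions. Gerber and Polyanskiy (2024) use a difference of squared distances, as we do in Section 2.3, and find a related trade-off between two sample sizes up to constant factors. In our problem the constant is the question. To our knowledge, the thresholds and matching lower bounds below are new.

Section 2 states the results, Section 3 evaluates them for a balanced design, and Section 4 discusses their scope. The proofs are in the supplementary appendix.

## 2 Bounds for valid tests

### 2.1 Parametrization and limit experiment

Following Boehringer and Holzmann (2026), describe genotype probabilities $(\pi_1,\pi_2,\pi_3)$ by
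$$\rho=\pi_1+\pi_2/2,\qquad \eta=\frac{\pi_2}{2R}-1,\qquad R=\rho(1-\rho).$$
HWE means $\eta=0$. There the Fisher information for $(\rho,\eta)$ is $\operatorname{diag}(2/R,1)$.

We observe $K$ independent $2\times3$ tables, one per stratum or SNP. Each has $cn$ controls ($i=1$) and $(1-c)n$ cases ($i=2$), where $0<c<1$. The rows are independent multinomials with parameters $(\rho_{ik},\eta_{ik})$. The null hypothesis is
$$H:\quad \rho_{1k}=\rho_{2k},\quad \eta_{1k}=\eta_{2k},\qquad k=1,\dots,K.$$
A test is *valid* if it rejects with probability at most $\alpha$ everywhere on $H$.

Put $\rho_k=c\rho_{1k}+(1-c)\rho_{2k}$ and $R_k=\rho_k(1-\rho_k)$. Statements about power assume $\rho_k\in[\rho_*,1-\rho_*]$ for a fixed $\rho_*\in(0,1/2)$. The standardized effects are
$$\delta_k=\sqrt{\frac{2nc(1-c)}{R_k}}\,(\rho_{2k}-\rho_{1k}),\qquad u_k=\sqrt{cn}\,\eta_{1k},\qquad y_k=\sqrt{(1-c)n}\,\eta_{2k}.$$
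When $u_k=0$, the noncentrality is $\delta_k^2+cy_k^2$ for Pearson's statistic and $\delta_k^2+y_k^2$ for the EHWE statistic.

For fixed $K$, fixed $\rho_k$ and $n\to\infty$, local asymptotic normality gives the *limit experiment* of independent observations
$$X\sim N(\delta,I_K),\qquad U\sim N(u,I_K),\qquad Y\sim N(y,I_K).$$
These are the limits of the estimated effects. Every pointwise limit of local power functions is the power function of a test in this experiment (van der Vaart, 1998, Theorem 15.1). Define the contrast and the pooled disequilibrium by
$$D=\sqrt c\,Y-\sqrt{1-c}\,U,\qquad S=\sqrt{1-c}\,Y+\sqrt c\,U.$$
Then $X,D,S$ are independent. The hypothesis $H$ says that $EX=ED=0$, with $ES$ arbitrary.

### 2.2 A bound for every number of strata

Let $\mathcal A(x,v)$ consist of the alternatives with $u=0$, $|\delta|^2=Kx$ and $|y|^2=Kv$. Put $f(t)=t-\log(1+t)$ and
$$\Psi=K\big\{f(x)+f(v)-f\big((1-c)v\big)\big\}.\tag{1}$$

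Under $H$ and given $S$, the statistics
$$|X|^2\sim\chi^2_K,\qquad |Y|^2\sim c\,\chi^2_K\big((1-c)|S|^2/c\big)$$
are independent. Let $p_1,p_2$ be their upper-tail P-values. Fisher's combination,
$$\text{reject if }-2\log(p_1p_2)\text{ is at least the upper }\alpha\text{-quantile of }\chi^2_4,\tag{2}$$
is valid and has no tuning parameter.

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$, such that the following holds in the limit experiment for all $K,c,\alpha$ and $x,v\ge0$. Write $\zeta=\sqrt{2\log(1/\alpha)}$.*

*(a) If $\sqrt\Psi\le\zeta-C$, every valid test has power at most $\varepsilon$ at some point of $\mathcal A(x,v)$.*

*(b) If $\sqrt\Psi\ge\zeta+C$, test (2) has power at least $1-\varepsilon$ at every point of $\mathcal A(x,v)$.*

**Remark 1.** The same proof, with a second block treated like $X$, gives two benchmarks. For tests based on $(X,D)$ alone, $\Psi$ becomes $K\{f(x)+f(cv)\}$. For tests that keep their level only under HWE, it becomes $K\{f(x)+f(v)\}$. The last term in (1) is thus the cost of not assuming HWE.

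**Remark 2.** For fixed $K$ and $c$, we have $\Psi\sim K(x+cv)$ as $x+v\to\infty$. This is Pearson's noncentrality, so Pearson's test is first-order optimal as $\alpha\to0$. For small $x$ and $v$, however,
$$\Psi\sim K(x^2+\omega v^2)/2,\qquad \omega=c(2-c).$$
Tests based on $(X,D)$ have $c^2$ in place of $\omega$.

### 2.3 Many strata

The limit experiment lets $n$ grow first. We now show that the constant $\omega$ also governs the multinomial model, however slowly $n$ grows relative to $K$.

The quantity $\gamma=\eta R$ equals $\pi_2^2/4-\pi_1\pi_3$. Hence
$$F=(\rho_2-\rho_1)^2,\qquad G=\gamma_2^2-\big(c\gamma_1+(1-c)\gamma_2\big)^2,$$
where the subscripts denote groups, are polynomials in the genotype probabilities. Both vanish under $H$.

In stratum $k$, set aside $\lceil\sqrt n\rceil$ controls. Use them to estimate $R_k$ by $\tilde R_k$, truncated below at $\rho_*(1-\rho_*)$. From the remaining counts, form the unbiased estimators $\hat F_k,\hat G_k$ by using falling factorials in place of powers. For fixed nonnegative weights $\lambda_1,\lambda_2$, not both zero, put
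$$T_k=\lambda_1\frac{2nc(1-c)}{\tilde R_k}\hat F_k+\lambda_2\frac{n(1-c)}{\tilde R_k^2}\hat G_k.\tag{3}$$
Reject for large $\sum_kT_k$, calibrated by permuting the remaining case-control labels within strata. This test is exactly valid.

Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2.** *Fix $c,\alpha$ and $A,B\ge0$ with $A+B>0$. Let $K,n\to\infty$ at any relative rate. In the multinomial model consider the alternatives*
$$u=0,\qquad |\delta|^2=A\sqrt K,\qquad |y|^2=B\sqrt K,\qquad |\delta_k|,|y_k|\le1\ \text{ for all }k.$$

*(a) The minimum power of any valid test over these alternatives is at most*
$$\Phi\Big(\sqrt{(A^2+\omega B^2)/2}-z_\alpha\Big)+o(1).\tag{4}$$

*(b) Uniformly over these alternatives, the power of test (3) tends to*
$$\Phi\left(\frac{\lambda_1A+\lambda_2\omega B}{\sqrt{2(\lambda_1^2+\omega\lambda_2^2)}}-z_\alpha\right).$$
*The weights $(A,B)$ attain (4).*

With equal strata, the conditional test of Boehringer and Holzmann (2026, Section 2.5) is, in the limit experiment, the test that refers $|X|^2+|D|^2$ to its distribution given $U$ under $H$ and HWE.

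**Corollary 1.** *At the alternatives of Theorem 2, as $n\to\infty$ and then $K\to\infty$, the power of the conditional test tends to*
$$\Phi\left(\frac{A+cB}{\sqrt{2(1+\omega)}}-z_\alpha\right).$$
*The ratio of its required sample size to that of the maximin valid test is therefore*
$$\frac{\sqrt{(1+\omega)(A^2+\omega B^2)}}{A+cB}\ \ge\ \sqrt{1+\frac{c(1-c)(3-c)}2}\ >1.\tag{5}$$
*With the fixed weights $(2-c,1)$, test (3) improves on the conditional test by the middle factor in (5) for all $A,B$.*

**Remark 3.** The constant $\omega=1-(1-c)^2$ is the limiting fraction of pairs of individuals that are not two cases. This is how it arises in the proof. The lower bound uses only null departures of order $n^{-1/2}K^{-1/4}$. Protection against these small departures already costs as much as protection against all departures.

### 2.4 Genome scans

Now let the tables belong to $K$ independent SNPs. Let $p_k$ be the permutation P-value of Pearson's statistic. Let $S_k=\sqrt n\,\hat\eta_k$ be computed from the pooled sample, with $S_k=0$ if that sample is monomorphic. Put SNP $k$ in bin $b=\lfloor S_k\rfloor$, and let $K_b$ be the number of SNPs in bin $b$. Report SNP $k$ if
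$$p_k\le\frac{\alpha}{4(1+b^2)K_b}.\tag{6}$$

Suppose that SNP 1 is associated, with $u_1=0$ and scalar effects $(\delta,y)$. Suppose that each SNP $k\ge2$ has common parameters $(\rho_k,\eta_k)$ in both groups, with arbitrary $\eta_k$. Set
$$s_1=\sqrt{1-c}\,y,\qquad s_k=\sqrt n\,\eta_k\ \ (k\ge2),\qquad M=\sum_{k=1}^K e^{-(s_k-s_1)^2/2}.$$
Thus $M\le K$ measures how many SNPs resemble SNP 1 in pooled disequilibrium.

**Theorem 3.** *Procedure (6) has family-wise error rate at most $\alpha$ for all sample sizes and parameters. Fix $c,\alpha$ and $\varepsilon>0$. In the setting above, let $K\to\infty$ with $\log K=o(n)$ and $\delta^2+y^2=O(\log K)$.*

*(a) If $\delta^2+cy^2\ge2\log M+\varepsilon\log K$, procedure (6) reports SNP 1 with probability tending to one.*

*(b) Suppose that $\delta^2+cy^2\le2\log M-\varepsilon\log K$. Draw $\rho_1,\dots,\rho_K$ independently from any one distribution on $[\rho_*,1-\rho_*]$ for which the given parameters are admissible. Then every procedure that treats the SNP labels symmetrically and has family-wise error rate at most $\alpha$ on $H$ reports any SNP at all with probability at most $\alpha+o(1)$.*

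The procedure in (b) may know the effect sizes, the allele frequency distribution and the unordered list of departures. Procedure (6) uses none of these.

**Remark 4.** With a Bonferroni correction, the conditional test needs $\delta^2+cy^2\ge(2-o(1))\log K$, because its critical value is at least the upper $\alpha/K$-quantile of $\chi^2_1$. Theorem 3 shows that $K$ can be replaced by $M$, and to first order by nothing smaller.

**Remark 5.** If at most $K^c$ null SNPs violate HWE, then $M\le1+K^c+Ke^{-(1-c)y^2/2}$. Since $\delta^2+cy^2\ge c(\delta^2+y^2)$, procedure (6) succeeds as soon as
$$\delta^2+y^2\ge(2+\varepsilon)\log K.$$
This is the threshold of the EHWE test, whose error rate tends to one if a single null SNP has a fixed departure. It cannot be lowered even by assuming HWE: apply the last step of Section A.4 with $\nu$ the null law under HWE. The exponent $c$ is also sharp. To see this, take $\delta=0$ and give $K^{c'}$ null SNPs the value $s_k=s_1$, where $c<c'<1$.

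## 3 Numerical comparison

Table 1 evaluates the limiting formulas for $c=1/2$; it is not a simulation. The normal shift of the stratified Pearson test is $(A+cB)/2$. The last two rows use the classical Gaussian detection envelope (Ingster and Suslina, 2003), which is (4) with $\omega$ replaced by $c^2$ and by $1$, respectively.

**Table 1.** Asymptotic sample size for many strata, relative to the maximin valid test. Columns give the share $cB/(A+cB)$ of Pearson's noncentrality that is due to disequilibrium.

| Test | 0 | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|
| Pearson | 1.41 | 1.22 | 1.41 | 1.87 | 2.45 |
| Conditional | 1.32 | 1.15 | 1.32 | 1.75 | 2.29 |
| Best based on $(X,D)$ | 1.00 | 1.10 | 1.41 | 1.67 | 1.73 |
| Best assuming HWE | 1.00 | 0.96 | 0.89 | 0.87 | 0.87 |

For a scan, consider a small recessive effect of an allele with frequency $\rho$. To first order, $cy^2/\delta^2=(1-\rho)/(2\rho)$. Take $\rho=0.2$ and $c=1/2$ in the setting of Remark 5. The Bonferroni-corrected conditional test then asymptotically needs $5/3$ times as many individuals as procedure (6).

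## 4 Discussion

The value of HWE to a valid test depends on how many tables are analyzed together. It has no first-order value for one table at a small level. With many strata, a valid test retains the fraction $\sqrt{c(2-c)}$ of the efficiency against pure disequilibrium effects. In a scan with sufficiently few departures, it retains all of it. Our procedures reach these limits by conditioning on the pooled sample.

There are restrictions. The stratified bounds concern effects of unknown sign that vary across strata; a common effect is easier to detect. HWE in controls under association is typically a rare-disease approximation. Genotyping errors that differ between the groups lie outside $H$. We have not treated rare alleles or linkage disequilibrium. Finally, Theorem 3 is a first-order statement, and the bin weights in (6) would need tuning at practical sample sizes.

## A Supplementary appendix

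### A.1 Proof of Theorem 1

**A conditional likelihood ratio.** Put $w=(1-c)v$ and $r=cv/(1+w)$. Then
$$r\le v,\qquad 1+r=\frac{1+v}{1+w},\qquad f(v)-f(w)=f(r)+rw.$$
We use the elementary bounds $f(t)\ge t^2/\{2(1+t)\}$ and $f(t)\ge\frac12\log^2(1+t)$ for $t\ge0$.

Under a law $Q$, let $X,Y,U$ be independent centered normal vectors with covariances $(1+x)I$, $(1+v)I$ and $I$. Then $S\sim N(0,(1+w)I)$. Define
$$l_t(z)=\frac12\Big\{\frac{t|z|^2}{1+t}-K\log(1+t)\Big\},\qquad \Lambda=l_x(X)+l_v(Y)-l_w(S).$$
Thus $e^\Lambda$ is the conditional density of $(X,D)$ given $S$ under $Q$, divided by the standard normal density. We claim that at every point of $\mathcal A(x,v)$,
$$E\Lambda=\Psi/2,\qquad \operatorname{Var}\Lambda\le2\Psi.\tag{7}$$

The mean is immediate. For the variance, put $p=v/(1+v)$ and $q=w/(1+w)$. The symmetric matrix $\Gamma$ of the quadratic form $pY_k^2-qS_k^2$ in $(Y_k,U_k)$ satisfies
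$$\operatorname{tr}\Gamma^2=p^2+q^2-2(1-c)pq=(p-q)^2+2cpq.$$
Half of this form has variance at most $(1+y_k^2)\operatorname{tr}\Gamma^2$. Since $p-q=r/(1+v)$,
$$\operatorname{Var}\{l_v(Y)-l_w(S)\}\le K\Big(\frac{r^2}{1+v}+2rw\Big)\le2K\{f(v)-f(w)\}.$$
Likewise $\operatorname{Var}l_x(X)\le Kx^2/(1+x)\le2Kf(x)$. Independence gives (7).

**Part (b).** Under $H$ and given $S$, both $e^{l_x(X)}$ and $e^{l_v(Y)-l_w(S)}$ have mean one. They are nondecreasing in $|X|$ and $|Y|$, respectively. Markov's inequality therefore gives $p_1p_2\le e^{-\Lambda}$.

Since $P(\chi_4^2>2t)=(1+t)e^{-t}$, the critical value in (2) is at most $(\zeta+2)^2$. Let $b=\sqrt{8/\varepsilon}$ and suppose $\sqrt\Psi\ge\zeta+2+b$. By (7) and Chebyshev's inequality, with probability at least $1-\varepsilon$,
$$2\Lambda\ge\Psi-b\sqrt\Psi\ge(\sqrt\Psi-b)^2\ge(\zeta+2)^2.$$

**Part (a).** Let $P_t$ be the law of a standard normal vector plus an independent uniform point on the sphere of radius $\sqrt{Kt}$. Let $J(t)$ be its Kullback–Leibler divergence from $N(0,(1+t)I)$. We first show that
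$$\big|J(t)-\tfrac12\log(1+t)\big|\le C_0\tag{8}$$
for an absolute constant $C_0$. By Stirling's formula, the density of $\chi_K$ is bounded above, and is bounded away from zero on $[\sqrt K,\sqrt K+1]$, uniformly in $K$.

For the upper bound we use a standard mixture argument (Barron, 1998). The law $N(0,(1+t)I)$ is a mixture of the spherical laws above, with radius $\sqrt t\,\chi_K$. This radius is within one of $\sqrt{Kt}$ with probability at least a constant times $(1+t)^{-1/2}$. Changing the radius by at most one costs divergence at most $1/2$. Restricting the mixture to these radii and using convexity gives the upper bound.

For the lower bound, pass to the length of the vector. Under $P_t$ its variance is at most one, by the Gaussian Poincaré inequality, so its entropy is at most $\frac12\log(2\pi e)$. Under $N(0,(1+t)I)$ its density is at most a constant times $(1+t)^{-1/2}$. Data processing completes the proof of (8).

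Now take $\delta$ and $y$ independent and uniform on their spheres, with $u=0$, and call the mixture $P$. Let $P^H$ be the mixture of null distributions with $ES=\sqrt{1-c}\,y$. The two mixtures give $S$ the same law. Hence
$$\log(dP/dP^H)=\Lambda+\Xi,$$
where $\Xi$ is the log ratio of the conditional densities of $(X,D)$ given $S$ under $P$ and $Q$. By the chain rule and (8),
$$E_P\Xi=J(x)+J(v)-J(w)\le3C_0+\tfrac12\log(1+x)+\tfrac12\log(1+r)\le3C_0+\sqrt\Psi.$$
Also $E_Pe^{-\Xi}=1$, so $E_P\Xi_+\le3C_0+1+\sqrt\Psi$.

Markov's inequality and (7) now give a constant $b'=b'(\varepsilon)$ such that
$$P\big\{\Lambda+\Xi>(\sqrt\Psi+b')^2/2\big\}\le\varepsilon/2.$$
A valid test rejects with probability at most $\alpha$ under $P^H$. Its average power under $P$ is thus at most $\varepsilon/2+\alpha e^{(\sqrt\Psi+b')^2/2}$. This is at most $\varepsilon$ if $\sqrt\Psi\le\zeta-b'-\sqrt{2\log(2/\varepsilon)}$. ∎

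### A.2 Proof of Theorem 2

**Part (a).** Give all strata the same $\rho_k=\rho$. Let $P_0$ be the law under which every individual has parameters $(\rho,0)$. Norms refer to $P_0$. For allele count $g$, define
$$e_1(g)=\frac{g-2\rho}{\sqrt{2R}},\qquad \big(e_2(2),e_2(1),e_2(0)\big)=\Big(-\frac{1-\rho}\rho,\,1,\,-\frac\rho{1-\rho}\Big).$$
The functions $1,e_1,e_2$ are orthonormal. The likelihood ratio of one genotype with parameters $(\rho+t,\eta)$ is
$$1+t\sqrt{2/R}\;e_1+\frac{\eta(\rho+t)(1-\rho-t)-t^2}{R}\,e_2.\tag{9}$$

Put $\delta_0^2=A/\sqrt K$, $y_0^2=B/\sqrt K$, $\eta_0=y_0/\sqrt{(1-c)n}$ and $\tau=K^{-1/4}$. Under the alternative prior, take $\delta_k=\pm\delta_0$ and $y_k=\pm y_0$. Under the null prior, give both groups in stratum $k$ the same parameters $(\rho,\pm(1-c)\eta_0)$. All these signs are independent and uniform. Write $1+W$ and $1+W'$ for the two mixture likelihood ratios of one stratum.

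Let $a_i$ indicate that individual $i$ is a case, and put $b_i=\{a_i-(1-c)\}/\sqrt{nc(1-c)}$, so that $\sum b_i^2=1$. By (9), the alternative likelihood ratio given the signs is $\prod_i(1+\psi_i)$. Here $\psi_i$ is a centered function of $g_i$, and
$$\psi_i=\pm\delta_0b_ie_1(g_i)\pm\eta_0a_ie_2(g_i)+O(\tau^2/n).$$

Expand the product and average over the signs. Terms belonging to different sets of individuals are orthogonal. The singletons contribute squared norm $O(\tau^4/n)$. Sets of size $j\ge3$ contribute at most $(C\tau^2)^j/j!$. The remainders in the pair terms contribute $O(\tau^6/n)$. The null mixture is treated in the same way. Up to errors of norm $o(\tau^2)$, we obtain
$$W=\sum_{i<j}\big\{\delta_0^2b_ib_j\,e_1(g_i)e_1(g_j)+\eta_0^2a_ia_j\,e_2(g_i)e_2(g_j)\big\},$$
$$W'=\sum_{i<j}\eta_0^2(1-c)^2e_2(g_i)e_2(g_j).$$
Now $\sum_{i<j}b_i^2b_j^2\to1/2$, and $\sum_{i<j}\{a_ia_j-(1-c)^2\}^2\sim n^2(1-c)^2\omega/2$. Therefore
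$$K\|W-W'\|_2^2\to\kappa^2:=(A^2+\omega B^2)/2.$$

On a product of finite probability spaces whose atoms have probability at least $p_0$, a function $h$ of degree at most $j$ satisfies $\|h\|_4\le C(p_0)^j\|h\|_2$ (O'Donnell, 2014, Theorem 10.21). Applying this to each degree gives $\|W\|_4+\|W'\|_4=O(K^{-1/2})$. For the independent copies across strata, it follows that
$$\log\prod_k(1+W_k)=\sum_kW_k-\tfrac K2\|W\|_2^2+o_{P_0}(1),$$
and likewise for $W'$.

Along any subsequence on which their covariance matrix converges, the two sums are jointly asymptotically normal by Lyapunov's theorem. By Le Cam's third lemma, the log likelihood ratio of the alternative mixture to the null mixture tends to $N(-\kappa^2/2,\kappa^2)$ under the null mixture. It tends to $N(\kappa^2/2,\kappa^2)$ under the alternative mixture. A valid test has level $\alpha$ under the null mixture, so the Neyman–Pearson lemma gives (4).

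**Part (b).** All estimates below are uniform in $k$ and in the alternative. Let $P_{0k}$ give both groups in stratum $k$ the parameters $(\rho_k,0)$.

The polynomials $F$ and $G$ vanish at this point, as do their gradients. Each unbiased estimator equals the plug-in estimator, plus $n^{-1}$ times a fixed polynomial in the observed frequencies, plus a uniform $o(n^{-1})$. Also, $R_k/\tilde R_k$ is bounded and tends to one in probability. Hence all moments of $T_k$ are bounded under $P_{0k}$. Its mean is zero, and the second-order delta method gives
$$T_k\ \Rightarrow\ \lambda_1(X_k^2-1)+\lambda_2\{Y_k^2-(1-c)S_k^2-c\},$$
where the normal variables are centered. Since $\operatorname{Cov}(Y_k^2,S_k^2)=2(1-c)$, the variance tends to $\sigma^2=2(\lambda_1^2+\omega\lambda_2^2)$.

The estimators $\hat F_k,\hat G_k$ have mean zero everywhere on $H$. The pooled counts of the remaining individuals are complete and sufficient there. Thus the permutation mean of $T_k$ is exactly zero. Let $V_k$ and $V_k'$ be its second and fourth permutation moments. Under $P_{0k}$ these are conditional expectations of $T_k^2$ and $T_k^4$. They therefore have bounded moments, and $E_{0k}V_k\to\sigma^2$.

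Put $\tau_k^2=\delta_k^2+y_k^2\le2$. By (9), the $\chi^2$-divergence of the alternative in stratum $k$ from $P_{0k}$ is at most $(1+C\tau_k^2/n)^n-1=O(\tau_k^2)$. By Cauchy–Schwarz, all the moments above stay bounded under the alternative, and the means of $T_k^2$ and $V_k$ change by $O(\tau_k)$. Moreover, $K^{-1}\sum\tau_k\to0$.

Consequently $K^{-1}\sum V_k\to\sigma^2$ and $K^{-2}\sum V_k'\to0$ in probability. Lyapunov's theorem, applied conditionally, shows that the permutation critical value is $\sqrt K\{\sigma z_\alpha+o_P(1)\}$.

Finally, $\gamma_1=0$ under the alternative, so $G=\omega\gamma_2^2$. Unbiasedness and the independence of $\tilde R_k$ give
$$ET_k=(1+o(1))(\lambda_1\delta_k^2+\lambda_2\omega y_k^2).$$
The error here is relative, which is why no condition linking $n$ to $K$ is needed. By Lyapunov's theorem, $K^{-1/2}\sum T_k\Rightarrow N(\lambda_1A+\lambda_2\omega B,\sigma^2)$. This proves (b). ∎

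### A.3 Proof of Corollary 1

Under $H$ and HWE, given $U_k$, the variable $X_k^2+D_k^2$ has mean $1+c+(1-c)U_k^2$ and variance $2+2c^2+4c(1-c)U_k^2$. The average of these variances tends to $2(1+\omega)$.

Subtract the conditional means, sum over $k$, and divide by $\sqrt K$. By Lyapunov's theorem, the conditional critical value tends to $z_\alpha\sqrt{2(1+\omega)}$. Under the alternative, the statistic tends to $N(A+cB,2(1+\omega))$. This gives the power.

For given unstandardized effects, $A$ and $B$ are proportional to $n$. The ratio of sample sizes is therefore the inverse ratio of the normal shifts. By Cauchy–Schwarz,
$$(A+cB)^2\le(1+c^2/\omega)(A^2+\omega B^2)=\frac{2}{2-c}(A^2+\omega B^2).$$
Together with $(2-c)(1+\omega)=2+c(1-c)(3-c)$, this gives (5). The weights $(2-c,1)$ have shift $(A+cB)\sqrt{2-c}/2$, which proves the last assertion. ∎

### A.4 Proof of Theorem 3

Given all pooled counts, the thresholds in (6) are fixed and each null $p_k$ is a valid P-value. The thresholds sum to at most $\frac\alpha4\sum_{b\in\mathbb Z}(1+b^2)^{-1}<\alpha$. This proves error control.

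Write $\ell=\log K$ and $\Delta=\delta^2+cy^2$. Let $\bar\pi$ be the average of the control and case distributions of SNP 1, with weights $c$ and $1-c$. All its departures from $(\rho_1,0)$ are $O(\sqrt{\ell/n})$. Taylor expansion shows that $\bar\pi$ has parameters $(\rho_1,\bar\eta)$ with $\sqrt n\,\bar\eta=s_1+o(\sqrt\ell)$. It also shows that $S_1=s_1+o_P(\sqrt\ell)$ and that Pearson's statistic is $\Delta+o_P(\ell)$.

**Part (a): the P-value.** Condition on the pooled genotypes of SNP 1. Pearson's statistic is
$$\frac1{nc(1-c)}\Big|\sum_{i\text{ a case}}\hat e(g_i)\Big|^2,$$
where $\hat e$ consists of two centered orthonormal scores for the pooled frequencies. With probability tending to one, these scores are bounded by a constant.

Fix a unit direction. Let $Z_m$ be the sum of the projected scores over a uniform subset of size $m$, and put $m_0=(1-c)n$. Subsampling and Jensen's inequality give
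$$Ee^{tZ_m}\ge Ee^{t(m/m_0)Z_{m_0}},\qquad m\le m_0.$$
Now select individuals independently with probability $1-c$. The resulting sum has moment generating function $\exp\{(1+o(1))t^2nc(1-c)/2\}$ as $t\downarrow0$. Its subset size lies in $[m_0-\sqrt n,m_0]$ with probability bounded away from zero. Since $Z_{m_0}$ is centered, its moment generating function is nondecreasing for $t\ge0$. Hence
$$Ee^{tZ_{m_0}}\le C\exp\{(1+o(1))t^2nc(1-c)/2\}.$$
Apply Chernoff's bound with $t=O(\sqrt{\ell/n})$ over an arbitrarily fine finite set of directions. This gives $\log p_1\le-\Delta/2+o_P(\ell)$.

**Part (a): the bin size.** Choose $d=o(\sqrt\ell)$ so that the bin of SNP 1 lies in $[s_1-d,s_1+d]$ with probability tending to one.

For $k\ge2$, Hoeffding's inequality puts all three pooled frequencies within $\sqrt{\ell/n}$ of their means, except with probability $6K^{-2}$. On this event $S_k-s_k=O(\sqrt\ell)$, so only SNPs with $s_k=O(\sqrt\ell)$ can enter the interval. For these SNPs, on the same event, $S_k-s_k$ is within $o(\sqrt\ell)$ of a normalized sum of bounded independent centered variables with variance $1+o(1)$. Bernstein's inequality gives, uniformly in $k$,
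$$P(|S_k-s_1|\le d)\le e^{-(s_k-s_1)^2/2+o(\ell)}+6K^{-2}.$$
By Markov's inequality, the bin of SNP 1 has at most $Me^{o(\ell)}$ members with probability tending to one. Its index is $O_P(\sqrt\ell)$. The threshold in (6) is thus at least $e^{-o_P(\ell)}/M$, and (a) follows.

**Part (b).** We show that many null SNPs are exact draws from a law in which SNP 1 can hide. A similar decomposition is used in the analysis of shuffling by Feldman et al. (2021).

Fix $\rho_1=\rho$. Let $\mathcal B_\rho$ be the set of tables whose pooled counts are within $\ell^{1/4}\sqrt n$ of $n\bar\pi$. It has probability tending to one both for SNP 1 and for a null SNP with distribution $\bar\pi$. Let $\nu_\rho$ be the latter law conditioned on $\mathcal B_\rho$. Let $\nu$ be its average over the allele frequency distribution. All estimates are uniform in $\rho$.

Consider $k\ge2$ with $|s_k-s_1|\le\sqrt{2\ell}$. On $\mathcal B_\rho$, the log likelihood ratio of the null parameters $(\rho,\eta_k)$ to $\bar\pi$ is
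$$-n\,\mathrm{KL}\big(\bar\pi\,\|\,(\rho,\eta_k)\big)+O(\ell^{3/4})=-(s_k-s_1)^2/2+o(\ell).$$
After averaging over $\rho$, the law of table $k$ therefore dominates $q_k\nu$, where $q_k=e^{-(s_k-s_1)^2/2-o(\ell)}$. We may generate this table by drawing from $\nu$ with probability $q_k$ and from a residual law otherwise, independently over $k$.

The omitted indices, including $k=1$, contribute at most two to $M$. The hypothesis implies $M\ge K^{\varepsilon/2}$. By Chebyshev's inequality, the number of draws from $\nu$ is at least some deterministic $m=Me^{-o(\ell)}$, with probability tending to one.

Under the law of SNP 1, its log likelihood ratio to the null law with distribution $\bar\pi$ has mean $\Delta/2+o(\ell)$ and variance $O(\ell)$. Discard the tables outside $\mathcal B_\rho$ and those where this log ratio exceeds its mean by more than $\ell^{3/4}$. Their total probability is $o(1)$. After averaging over $\rho$, what remains has a density $h$ with respect to $\nu$ satisfying
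$$\int h\,d\nu\to1,\qquad \sup h\le e^{\Delta/2+o(\ell)}=o(m).$$

Condition on which null SNPs were drawn from $\nu$, and on the other null tables. Randomly permute SNP 1 with the draws from $\nu$. By symmetry, this does not change the probability of reporting a SNP. Up to discarded mass $o(1)$, the permuted tables have density equal to the average of their values of $h$, relative to independent draws from $\nu$. Under such draws, this average has mean tending to one and variance at most $\sup h/m\to0$. The two laws are therefore at total variation distance $o(1)$.

We may thus replace SNP 1 by a draw from $\nu$, and then by a null SNP with distribution $\bar\pi$, changing the probability of a report by $o(1)$. The resulting law is a mixture of distributions in $H$, under which that probability is at most $\alpha$. ∎
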